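\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\title{\bf Nearly smallest conformal prediction sets\\ for random objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Euclidean responses the smallest prediction sets are level sets of the density. We prove a counterpart for responses in any complete separable metric space, where there may be neither a density nor a volume. We consider a class of metric notions of size that includes, up to constants, covering radii and the Gaussian width, and attach to each an explicit conformity score computed from the distance profile. For every distribution and every miscoverage level $\alpha\le1/2$, the population level set of this score is compared with all closed sets of coverage $1-\alpha/2$. For sizes that satisfy a doubling condition it is at most a constant factor larger than any of them. For the Gaussian width the constant is universal. The sample version uses only nearest neighbor distances, has finite sample coverage $1-\alpha$, and obeys the same bound when size is measured at a resolution of order $\alpha n$ balls. Under the doubling condition it is also minimax optimal on every response space: it inherits any oracle inequality that another valid rule satisfies there, up to constants, the change from $\alpha$ to $\alpha/2$ in the oracle, and a factor $16/\alpha$ in sample size. We derive sharp orders for the width in Euclidean and Wasserstein spaces, show that valid nonrandomized Borel rules with compact values exist exactly on $\sigma$-compact spaces, and obtain conditional versions when the conditional law is H\"older continuous in the Prokhorov metric.
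\end{abstract}

\section{Introduction}\label{s:intr}

Given i.i.d.\ observations $Y_1,\dots,Y_{n+1}$ and a conformity score, conformal prediction \citep{vovk} builds from the first $n$ observations a set $\hat C_\alpha$ with
\begin{equation}\label{e:cov}
\prob(Y_{n+1}\in\hat C_\alpha)\ge1-\alpha .
\end{equation}
This holds for every score, so scores are compared through the size of their sets and, in regression, through their conditional coverage. For Euclidean responses the Neyman--Pearson lemma shows that the sets of least volume are level sets of the density. This fact underlies the efficiency results of \citet{lrw}, \citet{lw} and \citet{izbicki}, and the minimax theory of \citet{ohn}.

Random objects such as distributions, curves and networks take values in a metric space $\M$, which often carries no volume. Already for random functions a density generally fails to exist \citep{dh}. \citet{zm} proposed to work instead with distance profiles \citep{dcm}, the distribution functions $F_\omega(t)=\prob\{d(\omega,Y)\le t\}$. They used an average transport cost between conditional profiles in place of the density, and proved asymptotic conditional validity. Their evidence on size is numerical, and they close by asking how their score compares with other scores in general metric spaces.

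Related work leaves this question open. \citet{lm} estimate prediction balls around Fr\'echet means. \citet{qyy} average the lower quantiles of the conditional profile, which gives a version of the distance to a measure of \citet{ccm}, and prove uniform convergence and conditional validity. \citet{gao1,gao2} obtain distribution-free volume guarantees in Euclidean space against restricted families, such as unions of intervals or balls. We know of no result that compares a conformal set in a general metric space with competitors of arbitrary shape.

We show that distance profiles contain what is needed for such a comparison. The starting point is the theorem of \citet{fernique} and \citet{tal87}. It expresses the Gaussian width of a set, a notion of size that remains meaningful in infinite dimensions, through the masses that a best possible auxiliary measure gives to balls centered in the set. These masses are distance profiles. We prove that for the purpose of prediction the law of the response, suitably rescaled, can replace the auxiliary measure. The argument works for a whole class of sizes, which we call chaining sizes.

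The main contributions are as follows. First, for every chaining size we give an explicit profile score whose level sets are nearly smallest, for every metric space and every distribution (Theorem~\ref{t:pop}). The comparison is with sets of slightly higher coverage, and under a doubling condition on the size the loss is a constant factor. Second, each score with this doubling property is efficient for only one notion of size, up to constants, while the score of \citet{zm} can lose an infinite factor for each of these sizes that is not equivalent to the diameter (Propositions~\ref{p:conv} and~\ref{p:cps}). Third, a nearest neighbor version satisfies \eqref{e:cov} and a finite sample oracle inequality at finite resolution (Theorem~\ref{t:fin}). Fourth, under the doubling condition this procedure is minimax optimal up to constants among all prediction rules, on each response space separately (Theorems~\ref{t:mm} and~\ref{t:width}). Fifth, we characterize the spaces in which valid nonrandomized prediction sets can be compact (Theorem~\ref{t:baire}), which shows why a finite resolution is needed. Sixth, the guarantees extend to regression when the conditional law varies continuously in the Prokhorov metric (Theorem~\ref{t:cond}).

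Several ingredients have a history. The covering argument in Lemma~\ref{l:vitali} is the proof of the weak type inequality for the modified maximal function \citep{ntv,sawano}. For the Gaussian width, an averaged form of that lemma belongs to the theory of majorizing measures; see \citet[Chapter~3]{tal21} and \citet{bdos}. At a single scale, selecting heavy balls is the idea behind the approximation algorithm of \citet{ckmn} for clustering with outliers. The lower bounds use a resampling device that is standard in distribution-free inference, as in \citet{gao1}. Theorem~\ref{t:baire} is an application of a theorem of \citet{myc}. It is close in spirit to the observation of \citet{hart} that the compression schemes of \citet{bd} cannot be Borel.

Section~\ref{s:size} introduces chaining sizes and Section~\ref{s:pop} the corresponding scores. Section~\ref{s:thy} contains the algorithm and the finite sample theory, and Section~\ref{s:reg} treats predictors. All proofs are in the Supplement at the end of the paper.

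\section{Distance profiles and chaining sizes}\label{s:size}

Throughout, $(\M,d)$ is a complete separable metric space, $B(\omega,t)$ is a closed ball, and $0<\alpha\le1/2$. The letters $K$ and $c$ denote positive constants that may change between occurrences. They are universal unless stated otherwise. For a finite Borel measure $\nu$ on $\M$, the quantile function of its distance profile at $\omega$ is
\[
Q^\nu_\omega(u)=\inf\{t\ge0:\ \nu(B(\omega,t))\ge u\},\qquad 0<u\le1,
\]
with $\inf\emptyset=\infty$. If $P$ is the law of $Y$ and $0<\delta\le1$, then $Q^{P/\delta}_\omega(u)=F^{-1}_\omega(\delta u)$.

We summarize such functions by a \emph{gauge} $\Phi$, which maps nondecreasing functions $Q:(0,1]\to[0,\infty]$ to $[0,\infty]$. The following is always assumed.
\begin{itemize}
\item[(A1)] $\Phi$ is subadditive and positively homogeneous, $\Phi(\one_{[u,1]})<\infty$ for $0<u\le1$, and $\Phi(Q)\le\liminf_j\Phi(Q_j)$ whenever $Q\le\liminf_jQ_j$ pointwise.
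\end{itemize}
In particular $\Phi$ is monotone. Put $c_\Phi=\Phi(\one_{\{1\}})$. The \emph{chaining size} of $A\subset\M$ with budget $b\ge1$ is
\begin{equation}\label{e:size}
V_b(A)=\sup_{D\subset A\text{ finite}}\ \inf_{\nu(\M)\le b}\ \max_{a\in D}\ \Phi(Q^\nu_a),\qquad V(A)=V_1(A).
\end{equation}
Thus a set is small if one unit of mass can be placed so that all its points see much of that mass nearby. The definition involves only the metric and makes no reference to $P$.

A larger budget lowers the size. Under the following doubling condition this effect is controlled (Lemma~\ref{l:budget}). Let $\kappa_b$ be the least constant such that $\Phi\{u\mapsto Q(\min(bu,1))\}\le\kappa_b\Phi(Q)$ for all $Q$. Note that $\kappa_b\le\kappa_2^{\lceil\log_2b\rceil}$.
\begin{itemize}
\item[(A2)] $c_\Phi>0$ and $\kappa_2<\infty$.
\end{itemize}
Both assumptions concern the chosen gauge, and neither restricts $\M$ or $P$. There are three basic examples.

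\medskip\noindent\textbf{Covering radius.} Let $\Phi(Q)=Q(1/N)$ for an integer $N\ge2$, and let $e_N(A)$ be the infimum of the radii with which $N$ balls cover $A$. Placing mass $1/N$ at each center gives $V(A)\le e_N(A)$. Counting disjoint balls gives $e_{\lfloor bN\rfloor}(A)\le2V_b(A)$. Here $c_\Phi=0$ and (A2) fails.

\medskip\noindent\textbf{Content of dimension $r$.} Let $\Phi(Q)=\sup_uu^{-1/r}Q(u)$ with $r>0$. A set with $V(A)<v$ is covered by at most $(2v/t)^r$ balls of radius $t$, for every $t\le2v$. Condition (A2) holds with $\kappa_b\le b^{1/r}$.

\medskip\noindent\textbf{Gaussian width.} Let
\begin{equation}\label{e:gauss}
\Phi_G(Q)=Q(1)+\int_0^\infty Q(e^{-v^2})\,\diff v .
\end{equation}
Splitting the integral at $\sqrt{\log b}$ shows that (A2) holds with $c_\Phi=1$ and $\kappa_b\le1+\sqrt{\log b}$. The size $V$ is, up to constants, the majorizing measure functional, which is defined in every metric space.

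Suppose now that $\M$ is a subset of a Hilbert space. This covers square integrable curves, networks with the Frobenius metric and, through quantile functions, univariate distributions with the 2-Wasserstein metric. Let $G$ be the centered Gaussian process with $\E G_aG_{a'}=\langle a,a'\rangle$. The Gaussian width of $A$ is
\[
w(A)=\sup_{D\subset A\text{ finite}}\E\max_{a\in D}G_a ,\qquad w(\emptyset)=0 .
\]
In $\R^d$, a prediction set $A$ induces simultaneous prediction intervals for all linear features $\theta^\top Y$, and $2w(A)$ is their mean length for standard normal $\theta$. The Fernique--Talagrand theorem, stated in Supplement~\ref{s:pw}, gives
\begin{equation}\label{e:ft}
c\,w(A)\le V(A)\le K\,w(A)\qquad\text{for }\Phi=\Phi_G .
\end{equation}

\section{Efficient scores for object data}\label{s:pop}

Let $P$ be any Borel probability measure on $\M$. It may be the conditional law of $Y$ given $X=x$, in which case $F_\omega$ is the conditional distance profile of \citet{zm}. Fix a slack parameter $\eta\in(0,1)$. The \emph{chaining score} and its prediction set are
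\begin{equation}\label{e:score}
s(\omega)=\max\Big[\Phi\{u\mapsto F_\omega^{-1}(\eta\alpha u)\},\ c_\Phi F_\omega^{-1}(\alpha)\Big],\qquad
C_\alpha=\{\omega:\ s(\omega)\le q_\alpha\},
\end{equation}
where $q_\alpha\in[0,\infty]$ is the $(1-\alpha)$ quantile of $s(Y)$. By (A1) the score is lower semicontinuous, so $C_\alpha$ is closed, and $P(C_\alpha)\ge1-\alpha$. The score at $\omega$ depends only on the nearest fraction $\alpha$ of the distribution. This locality is what makes the constants below independent of $\alpha$.

\begin{theorem}\label{t:pop}
For every closed set $A$ with $P(A)\ge1-(1-\eta)\alpha$,
\[
q_\alpha\le2V(A)\qquad\text{and}\qquad V_{1/\eta}(C_\alpha)\le3V(A).
\]
Under (A2), moreover, $V(C_\alpha)\le12\kappa_{1/\eta}V(A)$.
\end{theorem}

For the covering radius and $\eta=1/2$, the theorem gives $e_{2N}(C_\alpha)\le6e_N(A)$ whenever $P(A)\ge1-\alpha/2$. For the width, \eqref{e:ft} gives the following.

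\begin{corollary}\label{c:pop}
If $\M$ is a subset of a Hilbert space and $\Phi=\Phi_G$, then for every $P$,
\[
w(C_\alpha)\le K\sqrt{\log(e/\eta)}\ \inf\{w(A):\ P(A)\ge1-(1-\eta)\alpha\}.
\]
\end{corollary}

No level set of a function of the profile can improve the order in $\eta$. To see this, let $1/\eta\ge2$ be an integer. Put mass $\eta\alpha$ on each of $1+1/\eta$ orthonormal vectors and the remaining mass at the origin. Three points have mass $1-(1-\eta)\alpha$. The orthonormal vectors share one profile, so a level set with coverage $1-\alpha$ contains all of them, and its width is at least $c\sqrt{\log(1/\eta)}$.

The next result shows that the score determines the size. Call $U$ an \emph{abstract size} if it assigns a finite nonnegative number to each finite metric space, is invariant under isometries, monotone under inclusion and homogeneous of degree one in the metric, and equals one on two points at distance one.

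\begin{prop}\label{p:conv}
Assume (A2), fix $\alpha$ and let $\eta=1/2$. Let $U$ be an abstract size and $L\ge1$. Suppose that $U(C_\alpha)\le L\,U(A)$ for every finite $\M$, every $P$ and every $A$ with $P(A)\ge1-\alpha/2$. Then $U(D)/V(D)$ is bounded away from zero and infinity over all finite metric spaces $D$ with at least two points, where $V(D)$ is computed with $\M=D$.
\end{prop}

We now compare with the score of \citet{zm}. It ranks the elements of $\M$ by the cost $\mathrm{CPC}(\omega)=\E\int_0^\infty|F_\omega(t)-F_Y(t)|\,\diff t$. However ties are resolved, its population prediction set contains every $\omega$ whose cost is strictly below the $(1-\alpha)$ quantile of $\mathrm{CPC}(Y)$.

\begin{prop}\label{p:cps}
Let $\M$ be a Hilbert space, $e$ a unit vector, $P=0.6\,\delta_0+0.4\,\delta_e$ and $\alpha<0.4$. The population prediction set based on $\mathrm{CPC}$ contains an open ball of radius $0.04$. Its width is therefore at least $c\sqrt d$ in dimension $d$. In infinite dimension its chaining size is infinite for every gauge with $\Phi(\one)=\infty$, although $V(\supp P)<\infty$.
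\end{prop}

Under (A2), the remaining gauges, those with $\Phi(\one)<\infty$, give sizes equivalent to the diameter. The proof uses only that the cost is Lipschitz in $\omega$ and that the threshold exceeds its minimum. The same issue therefore arises for other Lipschitz scores, including those of \citet{lm} and \citet{qyy}, whenever the threshold exceeds the minimum. The gauge \eqref{e:gauss} avoids it by giving infinite total weight to the small quantiles.

\section{Estimation and theoretical results}\label{s:thy}

\subsection{Nearest neighbor estimates}

Let $0<\eta<1/2$ and $\eta\alpha n\ge4$, and put
\[
k=\lfloor\alpha(n+1)\rfloor,\qquad m=\lceil\eta\alpha(n+1)\rceil,
\]
so that $4<m\le k<n$. For a finite list $S$ of points, let $d_j(\omega;S)$ be the $j$th smallest distance from $\omega$ to its entries, with $d_0=0$. The empirical version of \eqref{e:score} is
\begin{equation}\label{e:emp}
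\hat s(\omega;S)=\max\Big[\Phi\{u\mapsto d_{\lceil mu\rceil-1}(\omega;S)\},\ c_\Phi\,d_k(\omega;S)\Big].
\end{equation}
For the Gaussian gauge this reads
\[
\hat s=\max\Big[d_{m-1}+\sum_{j=1}^{m-1}\Big\{\sqrt{\log\tfrac mj}-\sqrt{\log\tfrac m{j+1}}\Big\}d_j,\ \ d_k\Big].
\]
The score can only decrease when a point is added to $S$. As with the outer approximation of \citet{lrw}, one can then dispense with both sample splitting and refitting.

\begin{algorithm}[h]
\caption{Conformal prediction with the chaining score}\label{a:cf}
\textbf{Input:} Data $S=(Y_1,\dots,Y_n)$, level $\alpha$, slack $\eta$, gauge $\Phi$.
\begin{algorithmic}[1]
\State Compute $\hat s_i=\hat s(Y_i;S_{-i})$, where $S_{-i}$ omits the $i$th entry.
\State Let $\hat q$ be the $k$th largest of $\hat s_1,\dots,\hat s_n$.
\end{algorithmic}
\textbf{Output:} $\hat C_\alpha=\{\omega\in\M:\ \hat s(\omega;S)\le\hat q\}$.
\end{algorithm}

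A sample says little about balls of very small mass. For $m\ge2$ we therefore introduce the truncated gauge $\Phi^{[m]}(Q)=\Phi(Q\one_{(1/m,1]})$, and write $V^{[m]}_b$ and $V^{[m]}$ for its sizes. The size $V^{[m]}$ ignores detail that would need more than about $m$ balls to resolve. It is nondecreasing in $m$ and at most $V$. The truncated gauge satisfies (A1), has the same $c_\Phi$, and has doubling constants at most $\kappa_b$.

\begin{theorem}\label{t:fin}
The output of Algorithm~\ref{a:cf} has the following properties.
\begin{itemize}
\item[a)] If $Y_1,\dots,Y_{n+1}$ are exchangeable, then \eqref{e:cov} holds.
\item[b)] For any data and any set $A$ that contains all but at most $k-m$ observations,
\[
\hat q\le2V^{[m]}(A)\qquad\text{and}\qquad V^{[m]}_{2/\eta}(\hat C_\alpha)\le3V^{[m]}(A).
\]
Under (A2), moreover, $V^{[m]}(\hat C_\alpha)\le12\kappa_{2/\eta}V^{[m]}(A)$.
\item[c)] If the data are i.i.d.\ with law $P$ and $A$ is a Borel set with $P(A)\ge1-(1-2\eta)\alpha$, then the conclusions of b) hold with probability at least $1-\exp(-\eta^2\alpha n/4)$.
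\end{itemize}
\end{theorem}

No entropy, boundedness or continuity condition is imposed. The first inequality in b) also makes $\hat q/2$ a lower confidence bound for the size of a competitor.

\subsection{Comparison with all prediction rules}

From now on $\eta=1/4$, so that $m\ge\alpha n/4$. A \emph{rule} is any measurable method, possibly randomized, that maps a sample to a subset of $\M$. A rule designed for a particular space might be expected to control the untruncated size better than Algorithm~\ref{a:cf}, which sees only distances to the data. The next theorem shows that it can gain at most constants.

\begin{theorem}\label{t:mm}
Assume (A2), and let $g:[0,\infty]\to[0,\infty]$ be nondecreasing. Suppose that some rule $C'$ based on $n'$ observations satisfies
\begin{equation}\label{e:rule}
\prob(Y_{n'+1}\in C')\ge\tfrac12,\qquad \prob\big[V(C')\le g\{V(\supp P)\}\big]\ge\tfrac78
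\end{equation}
for every finitely supported law $P$ on $\M$. Then the following hold with a constant $K$ that depends only on $\kappa_2$.
\begin{itemize}
\item[a)] Every $D\subset\M$ satisfies $V(D)\le K\big[V^{[4n']}(D)+g\{KV^{[4n']}(D)\}\big]$.
\item[b)] Let $n\ge16n'/\alpha$. For every law $P$ and every Borel set $A$ with $P(A)\ge1-\alpha/2$, with probability at least $1-e^{-\alpha n/64}$,
\[
V(\hat C_\alpha)\le K\big[V(A)+g\{KV(A)\}\big].
\]
\end{itemize}
\end{theorem}

Condition \eqref{e:rule} is weak. It asks for coverage $1/2$ only, and it compares $C'$ with the whole support. It thus follows from validity together with an oracle inequality at any level. Algorithm~\ref{a:cf} attains the bound in b) without knowledge of $g$, $C'$ or $\M$.

For the width, the best remainder can be identified. For a subset $\M$ of a Hilbert space, let
\[
\Delta_\M(\lambda)=\sup\{w(D)-\lambda\diam D:\ D\subset\M\text{ finite and nonempty}\}.
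\]

\begin{theorem}\label{t:width}
Let $\M$ be a subset of a Hilbert space, $\Phi=\Phi_G$ and $n\ge16/\alpha$.
\begin{itemize}
\item[a)] For every $P$ and every Borel set $A$ with $P(A)\ge1-\alpha/2$, with probability at least $1-e^{-\alpha n/64}$,
\[
w(\hat C_\alpha)\le KL\,w(A)+\Delta_\M\big(L\sqrt{\log m}\big)\qquad\text{for all }L\ge1 .
\]
\item[b)] Let $C'$ be a rule based on $n$ observations with coverage at least $1/2$ for all finitely supported $P$. Then, with the supremum taken over these laws,
\[
\sup_P\big\{\E\,w(C')-L\,w(\supp P)\big\}\ge\tfrac14\Delta_\M\big(10L\sqrt{\log4n}\big)\qquad\text{for all }L\ge1 .
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{c:rates}
In the setting of Theorem~\ref{t:width} the following hold.
\begin{itemize}
\item[a)] For $\M=\R^d$, with the stated probability, $w(\hat C_\alpha)\le K\max\{1,\sqrt{d/\log m}\}\,w(A)$. The supremum in Theorem~\ref{t:width}b) is infinite if $1\le L\le c\sqrt{d/\log4n}$.
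\item[b)] For the 2-Wasserstein space of distributions on $[0,1]$, with the stated probability, $w(\hat C_\alpha)\le KL\,w(A)+K/(L\sqrt{\log m})$ for all $L\ge1$. The supremum in Theorem~\ref{t:width}b) is at least $c/(L\sqrt{\log4n})$.
\end{itemize}
\end{corollary}

For fixed $\alpha$ the upper and lower bounds have the same order. The logarithmic dependence on $n$ is thus a feature of the problem, shared by all valid methods.

\subsection{When can prediction sets be compact?}

Every law on $\M$ has compact sets of probability close to one, and for $\Phi=\Phi_G$ the set $C_\alpha$ is compact whenever a competitor in Theorem~\ref{t:pop} has finite size. One might hope that the truncation in Theorem~\ref{t:fin} could be removed, at least for each fixed law and large $n$. This fails in general.

Let $\mathcal F$ be a family of closed sets that contains the singletons and is closed under finite unions. Call a rule $C_n$ \emph{$\mathcal F$-small} if it is nonrandomized, the relation $y\in C_n(y_1,\dots,y_n)$ is Borel, and each output lies in a member of $\mathcal F$.

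\begin{theorem}\label{t:baire}
If $\M$ is a countable union of members of $\mathcal F$, there are $\mathcal F$-small rules with coverage at least $n/(n+1)$ for all $P$. Otherwise, for every sequence $(C_n)$ of $\mathcal F$-small rules there is a single law $P$ with
\[
\prob\{Y_{n+1}\in C_n(Y_1,\dots,Y_n)\}=0\qquad\text{for all }n.
\]
This law can be chosen with compact support of arbitrarily small $\Phi_G$-size.
\end{theorem}

In particular, valid nonrandomized Borel rules with compact values exist if and only if $\M$ is $\sigma$-compact. This excludes $L^2[0,1]$ and $C[0,1]$. Sets of finite width are totally bounded, so in $L^2[0,1]$ no such rule has values of finite width.

\section{Multivariate predictors}\label{s:reg}

Let $(X_i,Y_i)$ be i.i.d.\ with $X_i\in\R^p$, let $P_x$ be the law of $Y$ given $X=x$, and write $A^\epsilon=\{\omega:d(\omega,A)<\epsilon\}$. Following \citet{lw}, fix a partition of the predictor space into measurable cells. We assume that the conditional laws within a cell are close in the Prokhorov sense.
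\begin{itemize}
\item[(A3)] If $x$ and $x'$ lie in the same cell, then $P_{x'}(A^\epsilon)\ge P_x(A)-\epsilon$ for all Borel sets $A$.
\end{itemize}
This allows the laws $P_x$ to be mutually singular and to have atoms. Let $n_x$ be the number of predictors in the cell of $x$. If $n_x\ge16/\alpha$, apply Algorithm~\ref{a:cf} to the corresponding responses, and let $\hat C_\alpha(x)$ be the $\epsilon$-neighborhood of its output. Otherwise put $\hat C_\alpha(x)=\M$.

\begin{theorem}\label{t:cond}
Under (A2) and (A3), for every $x$,
\[
\prob\{Y_{n+1}\in\hat C_\alpha(X_{n+1})\mid X_{n+1}=x\}\ge1-\alpha-\epsilon .
\]
Let $A$ be a Borel set with $P_x(A)\ge1-\alpha/2+\epsilon$, and put $m=\lceil\alpha(n_x+1)/4\rceil$. Conditionally on any value $n_x\ge16/\alpha$, with probability at least $1-e^{-\alpha n_x/64}$,
\[
V^{[m]}\{\hat C_\alpha(x)\}\le12\kappa_8V(A)+(12\kappa_8+1)\,\epsilon\,\Phi^{[m]}(\one).
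\]
\end{theorem}

\begin{corollary}\label{c:cond}
Let $X$ have a density bounded away from zero on its domain $[0,1]^p$, and let $x\mapsto P_x$ be H\"older continuous, with any exponent, in the Prokhorov metric. Use $\Phi_G$, cubes with side of order $n^{-1/(2p)}$, and $\epsilon=1/\log n$. For large $n$ the conditional coverage is at least $1-\alpha-1/\log n$ at every $x$. If $\M$ is the 2-Wasserstein space on $[0,1]$, then for every $x$ and every Borel set $A$ with $P_x(A)\ge1-\alpha/3$, with probability tending to one,
\[
w\{\hat C_\alpha(x)\}\le K\big\{w(A)+(\log n)^{-1/2}\big\}.
\]
\end{corollary}

By Corollary~\ref{c:rates}, a remainder of this order is unavoidable even without predictors.

\section{Discussion}\label{s:dis}

The results support the proposal of \citet{zm} to build prediction sets for random objects from distance profiles, and they identify how the profile should be used. Once a chaining size is chosen, an efficient score is obtained by applying its gauge to the lower quantiles of the profile. Under (A2) no other method, whether based on profiles or not, has a better worst case guarantee in the sense of Theorem~\ref{t:mm}.

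The optimality has three limitations. It holds up to constant factors, and a constant factor in a radius becomes an exponential factor in a volume, so the results do not replace the exact asymptotics available when a density exists. The comparison is with sets of slightly higher coverage. Finally, the gauge must be chosen in advance, and we do not claim that one set is efficient for all gauges at once. The price of adapting to the gauge, and the numerical performance of the scores, are left for future work.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplement}

\section{Four lemmas}

Since balls are closed, $Q^\nu_\omega(u)\le t$ if and only if $\nu(B(\omega,t))\ge u$. The triangle inequality gives $Q^\nu_\omega\le d(\omega,a)+Q^\nu_a$. If $c_\Phi>0$, then $\Phi(Q)\ge c_\Phi Q(1)$. Two balls of mass one intersect when the total mass is at most one. Hence, with the convention $0\cdot\infty=0$,
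\begin{equation}\label{e:diam}
c_\Phi\diam A\le2V(A).
\end{equation}
This inequality and the following lemmas apply to every gauge, in particular to $\Phi^{[m]}$.

\begin{lemma}\label{l:vitali}
For every finite measure $\mu$ and every Borel set $A$,
\[
\mu\{a\in A:\ \Phi(Q^\mu_a)>2V(A)\}\le1 .
\]
The inequality is strict if $\mu$ has finite support.
\end{lemma}

\begin{proof}
Suppose first that $\mu$ has finite support. Let $D$ consist of the support points in the set in question, and assume $D\ne\emptyset$. Since $D$ is finite, there is a measure $\nu$ with $\nu(\M)\le1$ and $2\Phi(Q^\nu_a)<\Phi(Q^\mu_a)$ for all $a\in D$. By monotonicity of $\Phi$, each $a\in D$ has a level $u_a$ with $Q^\mu_a(u_a)>2r_a$, where $r_a=Q^\nu_a(u_a)$. Thus
\[
\mu(B(a,2r_a))<u_a\le\nu(B(a,r_a)).
\]
Select a point $a\in D$ with the largest $r_a$, delete the points of $B(a,2r_a)$ from $D$, and repeat until nothing is left. If $a'$ is selected after $a$, then $d(a,a')>2r_a\ge r_a+r_{a'}$. The selected balls $B(a,r_a)$ are therefore disjoint. Summing over them gives $\mu(D)<\nu(\M)\le1$.

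In general let $T=\mu(\M)$, which we may assume exceeds one. Let $Z_1,Z_2,\dots$ be i.i.d.\ with law $\mu/T$, and put $\mu_j=(T/j)\sum_{i\le j}\delta_{Z_i}$. The first part and exchangeability give
\[
\prob\{Z_1\in A,\ \Phi(Q^{\mu_j}_{Z_1})>2V(A)\}\le1/T .
\]
By the Glivenko--Cantelli theorem for the distances $d(Z_1,Z_i)$, conditionally on $Z_1$, we have almost surely $Q^\mu_{Z_1}\le\liminf_jQ^{\mu_j}_{Z_1}$ on $(0,1]$. By (A1) and Fatou's lemma, the last display holds with $\mu$ in place of $\mu_j$.
\end{proof}

The second lemma bounds the size of a level set. Only the mass outside the competitor is charged to the budget.

\begin{lemma}\label{l:transfer}
Let $A$ be closed and nonempty, and let $\mu$ be a finite measure with $\mu(\M\setminus A)\le b-1$. Then for every $q\ge0$,
\[
V_b\{\omega:\ \Phi(Q^\mu_\omega)\le q\}\le q+V(A).
\]
\end{lemma}

\begin{proof}
Assume $V(A)<\infty$. Let $D$ be a finite subset of the level set and let $\zeta>0$. For each $\omega\in D$ choose $a(\omega)\in A$ with $d(\omega,a(\omega))\le(1+\zeta)d(\omega,A)$, which is possible because $A$ is closed. Choose $\nu$ of mass at most one with $\Phi(Q^\nu_{a(\omega)})\le V(A)+\zeta$ for all $\omega\in D$. The measure $\nu'=\nu+\mu|_{\M\setminus A}$ has mass at most $b$.

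Fix $\omega\in D$ and $u$, and put $t=Q^\mu_\omega(u)$. If $t<d(\omega,A)$, then $B(\omega,t)$ misses $A$, so $Q^{\nu'}_\omega(u)\le t$. Otherwise $d(\omega,a(\omega))\le(1+\zeta)t$, so $Q^{\nu'}_\omega(u)\le(1+\zeta)t+Q^\nu_{a(\omega)}(u)$. In both cases
\[
Q^{\nu'}_\omega\le(1+\zeta)Q^\mu_\omega+Q^\nu_{a(\omega)} .
\]
Apply $\Phi$ and let $\zeta\to0$.
\end{proof}

\begin{lemma}\label{l:budget}
Under (A2), every $D\subset\M$ satisfies
\begin{equation}\label{e:budget}
V(D)\le\kappa_b\{2V_b(D)+c_\Phi\diam D\}.
\end{equation}
If $S\subset D$ has at most $N$ points, where $N\ge2$, then $V(S)\le4\kappa_2V^{[N]}(D)$.
\end{lemma}

\begin{proof}
We may take $D$ finite. Let $v>V_b(D)$, and choose $\nu$ of mass at most $b$ with $\Phi(Q^\nu_a)\le v$ on $D$. Then $Q^\nu_a(1)\le\rho:=v/c_\Phi$. Restrict $\nu$ to $\bigcup_{a\in D}B(a,\rho)$ and normalize it to a probability measure $\tilde\nu$. For $a\in D$ we have $Q^{\tilde\nu}_a(u)\le Q^\nu_a(bu)$ if $u<1/b$, and $Q^{\tilde\nu}_a(u)\le\rho+\diam D$ for all $u$. Hence $Q^{\tilde\nu}_a(u)\le R_a(\min(bu,1))$, where $R_a=Q^\nu_a+(\rho+\diam D)\one_{\{1\}}$. Since $\Phi(R_a)\le2v+c_\Phi\diam D$, this proves \eqref{e:budget}.

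Adding mass $1/N$ at each point of $S$ makes the quantile functions at these points vanish on $(0,1/N]$. Thus $V_2(S)\le V^{[N]}(D)$. Now use \eqref{e:budget} with $b=2$, and \eqref{e:diam} for $\Phi^{[N]}$.
\end{proof}

\begin{lemma}\label{l:average}
Let $D$ be finite and $0<\theta\le1$. Suppose that for every probability measure $\mu$ on $D$ there is a set $E\subset D$ with $\mu(E)\ge\theta$ and $V_b(E)\le v$. Then $V_{2b/\theta}(D)\le2v$.
\end{lemma}

\begin{proof}
Assume $v<\infty$. By the minimax theorem for finite games, there is a random set $E\subset D$ with $V_b(E)\le v$ and $\prob(a\in E)\ge\theta$ for all $a\in D$. Let $\zeta>0$. For each value of $E$ choose $\nu_E$ of mass at most $b$ with $\Phi(Q^{\nu_E}_a)\le v+\zeta$ on $E$. The measure $\nu=(2/\theta)\,\E\,\nu_E$ has mass at most $2b/\theta$.

For $a\in D$, the function $\bar Q_a=\E(Q^{\nu_E}_a\mid a\in E)$ is a finite convex combination, so $\Phi(\bar Q_a)\le v+\zeta$. Fix $u$ with $\bar Q_a(u)<\infty$. By Markov's inequality, with probability at least $\theta/2$ we have both $a\in E$ and $Q^{\nu_E}_a(u)\le2\bar Q_a(u)$. Therefore $\nu(B(a,2\bar Q_a(u)))\ge u$. This shows that $Q^\nu_a\le2\bar Q_a$, and the claim follows as $\zeta\to0$.
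\end{proof}

\section{Proofs for Section~\ref{s:pop}}

\begin{proof}[Proof of Theorem~\ref{t:pop}]
Assume $V(A)<\infty$ and put $\mu=P/(\eta\alpha)$. By Lemma~\ref{l:vitali}, $\Phi(Q^\mu_a)\le2V(A)$ for all $a\in A$ outside a set of probability at most $\eta\alpha$. Since $P(A)\ge1/2\ge\alpha$, every $a\in A$ has $F_a^{-1}(\alpha)\le\diam A$, and then $c_\Phi F^{-1}_a(\alpha)\le2V(A)$ by \eqref{e:diam}. Hence
\[
P\{s\le2V(A)\}\ge P(A)-\eta\alpha\ge1-\alpha,
\]
that is, $q_\alpha\le2V(A)$. Since $\mu(\M\setminus A)\le1/\eta-1$, Lemma~\ref{l:transfer} gives $V_{1/\eta}(C_\alpha)\le3V(A)$.

Assume (A2). A ball of probability at least $\alpha$ meets $A$, so $d(\omega,A)\le F^{-1}_\omega(\alpha)\le q_\alpha/c_\Phi$ for $\omega\in C_\alpha$. With \eqref{e:diam} this gives $c_\Phi\diam C_\alpha\le6V(A)$. The last claim follows from \eqref{e:budget}.
\end{proof}

Corollary~\ref{c:pop} follows from \eqref{e:ft}, because a set and its closure have the same width.

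\begin{proof}[Proof of Proposition~\ref{p:conv}]
For the upper bound put $v=2V(D)$ and $t=v/c_\Phi$, so that $t\ge\diam D>0$ by \eqref{e:diam}. Choose a probability measure $\nu$ on $D$ with $\Phi(Q^\nu_a)\le v$ on $D$. Adjoin a set $Z$ of $\lceil2/\alpha\rceil$ points at distance $t$ from each other and from all points of $D$. Let $P$ equal $(\alpha/2)\nu$ on $D$, and spread the remaining mass evenly over $Z$. Each point of $Z$ has mass below $\alpha$ and hence score at least $c_\Phi t=v$, so $q_\alpha\ge v$. Each point of $D$ has score at most $v$. Thus $D\subset C_\alpha$ and $U(D)\le L\,U(Z)$. By homogeneity, $U(Z)$ is a fixed multiple of $V(D)$.

For the lower bound put $t=2L\,U(D)$, which is at least $\diam D$. Adjoin a single point $z$ at distance $t$ from all points of $D$. Given a probability measure $\mu$ on $D$, let $P=(1-\alpha/2)\mu+(\alpha/2)\delta_z$. Then $s(z)=c_\Phi t$, and $C_\alpha$ meets $D$. If $z\in C_\alpha$, then $U(C_\alpha)\ge t>L\,U(D)$, contrary to the hypothesis. Hence $C_\alpha\subset D$, $\mu(C_\alpha)\ge1/2$ and $q_\alpha<c_\Phi t$. The measure $2P/\alpha$, with its atom at $z$ moved to any point of $D$, shows that $V_{2/\alpha}(C_\alpha)\le c_\Phi t$ within the space $D$. Since $\mu$ was arbitrary, Lemma~\ref{l:average} gives $V_{8/\alpha}(D)\le2c_\Phi t$. By \eqref{e:budget}, $V(D)\le5\kappa_{8/\alpha}c_\Phi t$.
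\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cps}]
The integral $\int|F_\omega-F_{\omega'}|$ is the 1-Wasserstein distance between the laws of $d(\omega,Y)$ and $d(\omega',Y)$, so it is at most $d(\omega,\omega')$. Thus $\mathrm{CPC}$ is 1-Lipschitz. Here $\int|F_0-F_e|=0.2$, which gives $\mathrm{CPC}(0)=0.08$ and $\mathrm{CPC}(e)=0.12$. The quantile is $0.12$, so the set contains the open ball of radius $0.04$ about the origin.

In infinite dimension this ball contains infinitely many points at mutual distances above $0.04$. If $\nu(\M)\le1$, then among any $N+1$ of them there is a point $a$ with $\nu(B(a,0.02))<1/N$. The size is therefore at least $0.02\,\Phi(\one_{[1/N,1]})$ for every $N$, and by (A1) this tends to $0.02\,\Phi(\one)$. Finally, $V(\{0,e\})\le\Phi(\one_{[1/2,1]})<\infty$.
\end{proof}

\section{Proofs of Theorems~\ref{t:fin} and~\ref{t:mm}}

\begin{proof}[Proof of Theorem~\ref{t:fin}]
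a) For $i\le n+1$, let $T_i$ be the score \eqref{e:emp} of $Y_i$ relative to the other $n$ points, with the same $k$ and $m$. These variables are exchangeable, $T_{n+1}=\hat s(Y_{n+1};S)$, and $T_i\le\hat s_i$ for $i\le n$. If $Y_{n+1}\notin\hat C_\alpha$, then at most $k-1$ of the other $T_i$ are at least $T_{n+1}$. At most $k$ of the $n+1$ indices can have this property. Its probability is therefore at most $k/(n+1)\le\alpha$.

b) Replace $A$ by the finite set of observations it contains, which can only decrease $v=V^{[m]}(A)$. Let $\ell\le k-m$ be the number of observations outside $A$, and put $\mu=m^{-1}\sum_{i\le n}\delta_{Y_i}$. Then
\[
d_{\lceil mu\rceil-1}(Y_i;S_{-i})=Q^\mu_{Y_i}(u).
\]
This function vanishes on $(0,1/m]$, so $\Phi$ and $\Phi^{[m]}$ agree on it. By the strict inequality in Lemma~\ref{l:vitali}, applied to $\Phi^{[m]}$, at most $m-1$ indices with $Y_i\in A$ have $\Phi(Q^\mu_{Y_i})>2v$. Since $n+1\ge2k$, we have $n-\ell-1\ge k$. Thus $d_k(Y_i;S_{-i})\le\diam A$ whenever $Y_i\in A$, and $c_\Phi\diam A\le2v$ by \eqref{e:diam}. In total at most $\ell+m-1\le k-1$ of the $\hat s_i$ exceed $2v$, and so $\hat q\le2v$.

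For $u>1/m$ we have $\lceil mu\rceil-1\ge mu/2$, and hence $Q^{2\mu}_\omega(u)\le d_{\lceil mu\rceil-1}(\omega;S)$. It follows that $\Phi^{[m]}(Q^{2\mu}_\omega)\le2v$ on $\hat C_\alpha$. Moreover $2\mu(\M\setminus A)\le2(k-m)/m\le2/\eta-1$. Lemma~\ref{l:transfer} gives $V^{[m]}_{2/\eta}(\hat C_\alpha)\le3v$.

Assume (A2). Since $\ell<k$, we have $d(\omega,A)\le d_k(\omega;S)$, so $c_\Phi\diam\hat C_\alpha\le6v$. Now apply \eqref{e:budget} to $\Phi^{[m]}$.

c) The count $\ell$ is binomial with mean at most $(1-2\eta)\alpha n$. If $\ell\ge k-m+1$, then $\ell>(1-\eta)\alpha n-1$, so $\ell$ exceeds its mean by at least $t=3\eta\alpha n/4$. The variance of $\ell$ plus $t/3$ is at most $\alpha n$. Bernstein's inequality bounds the probability by $\exp\{-t^2/(2\alpha n)\}\le\exp(-\eta^2\alpha n/4)$.
\end{proof}

The lower bounds rest on one construction. Let $D\subset\M$ be finite, let $\mu$ be a probability measure on $D$, and let $C'$ be a rule based on $n'$ observations with coverage at least $1/2$ for all finitely supported laws. Put $N=4n'$, draw $Z_1,\dots,Z_N$ i.i.d.\ from $\mu$, and let $P_Z$ be their empirical measure. Put $Y_i=Z_{I_i}$, with independent indices $I_i$ uniform on $\{1,\dots,N\}$. Given $Z$, the $Y_i$ are i.i.d.\ with law $P_Z$, so the overall coverage is at least $1/2$.

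The index $I_{n'+1}$ repeats an earlier index with probability at most $1/4$. Given any indices for which it does not, $Y_{n'+1}$ has law $\mu$ and is independent of $C'$. Therefore $1/2\le1/4+\E\,\mu(C')$, that is,
\begin{equation}\label{e:hide}
\E\,\mu(C')\ge\tfrac14 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:mm}]
It suffices to prove a) for finite $D$. Put $v=V^{[N]}(D)$ and use the construction above with an arbitrary $\mu$. Lemma~\ref{l:budget} gives $V(\supp P_Z)\le4\kappa_2v$. By \eqref{e:rule}, the event $V(C'\cap D)\le g(4\kappa_2v)$ has probability at least $7/8$. By \eqref{e:hide}, this event contributes at least $1/8$ to $\E\,\mu(C')$. Hence some realization $E=C'\cap D$ satisfies $\mu(E)\ge1/8$ and $V(E)\le g(4\kappa_2v)$.

Since $\mu$ was arbitrary, Lemma~\ref{l:average} gives $V_{16}(D)\le2g(4\kappa_2v)$. By \eqref{e:budget}, and \eqref{e:diam} for $\Phi^{[N]}$,
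\[
V(D)\le\kappa_{16}\{4g(4\kappa_2v)+2v\}.
\]
This proves a). In b) we have $m\ge4n'$. Theorem~\ref{t:fin} gives $V^{[4n']}(\hat C_\alpha)\le12\kappa_8V(A)$ with the stated probability. Apply a) with $D=\hat C_\alpha$.
\end{proof}

\section{Proofs for the Gaussian width}\label{s:pw}

The theorem of \citet{fernique} and \citet{tal87} states that for every finite subset $D$ of a Hilbert space,
\[
c\,w(D)\le\inf_\nu\max_{a\in D}\int_0^\infty\sqrt{\log\frac1{\nu(B(a,t))}}\,\diff t\le K\,w(D),
\]
where $\nu$ ranges over probability measures on $D$. By Fubini's theorem the integral equals $\int_0^\infty Q^\nu_a(e^{-v^2})\,\diff v$. For such $\nu$ we also have $Q^\nu_a(1)\le\diam D\le\sqrt{2\pi}\,w(D)$. Moving a measure on $\M$ to nearest points of $D$ at most doubles $Q^\nu_a$ for $a\in D$. These facts give \eqref{e:ft}.

\begin{proof}[Proof of Theorem~\ref{t:width}]
a) We show that for every $D\subset\M$, $m\ge4$ and $L\ge1$,
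\begin{equation}\label{e:untrunc}
w(D)\le KL\,V^{[m]}(D)+\Delta_\M\big(L\sqrt{\log m}\big).
\end{equation}
The claim then follows from Theorem~\ref{t:fin} and \eqref{e:ft}. We may take $D$ finite. Let $v>V^{[m]}(D)$, and choose $\nu$ of mass at most one with $\Phi_G^{[m]}(Q^\nu_a)\le v$ on $D$. By monotonicity of the integrand in \eqref{e:gauss},
\[
Q^\nu_a(2/m)\le r:=v/\sqrt{\log(m/2)},
\]
and $r\sqrt{\log m}\le\sqrt2\,v$. Let $S$ be a maximal subset of $D$ with mutual distances above $2r$. The balls of radius $r$ about its points are disjoint, so $|S|\le m/2$. Lemma~\ref{l:budget} and \eqref{e:ft} give $w(S)\le Kv$.

Partition $D$ into sets $D_z$, $z\in S$, with $z\in D_z\subset B(z,2r)$. The variable $\max_{a\in D_z}(G_a-G_z)$ has mean $w(D_z)$. By Gaussian concentration it is sub-Gaussian with parameter $2r$. Hence
\[
w(D)\le w(S)+\max_{z\in S}w(D_z)+2r\sqrt{2\log m}.
\]
Finally $w(D_z)\le\Delta_\M(L\sqrt{\log m})+4rL\sqrt{\log m}$, which proves \eqref{e:untrunc}.

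b) The supremum is nonnegative, as point masses show. Let $D=\{a_0,\dots,a_J\}\subset\M$ with $J\ge1$, and define
\[
\mu\{a_j\}=\E\big(G_{a_j}-\max_{i<j}G_{a_i}\big)_+\big/\,w(D),\qquad1\le j\le J.
\]
The numerators sum to $w(D)$, so $\mu$ is a probability measure. Let $E\subset D$ be nonempty. The positive increments with $a_j\in E$ are lengths of disjoint intervals between $G_{a_0}$ and $\max_{a\in E}G_a$. Therefore
\[
\mu(E)\,w(D)\le\E\big(\max_{a\in E}G_a-G_{a_0}\big)_+\le w(E)+\diam D .
\]
The resulting inequality is trivial for $E=\emptyset$. Use the construction leading to \eqref{e:hide} with this $\mu$ and $n'=n$. It gives $\E\,w(C'\cap D)\ge w(D)/4-\diam D$. On the other hand $P_Z$ has at most $4n$ atoms, so $w(\supp P_Z)\le\sqrt{2\log4n}\,\diam D$. For some realization $P$ of $P_Z$ we obtain
\[
\E\,w(C')-L\,w(\supp P)\ge\tfrac14\Big\{w(D)-\big(4+4L\sqrt{2\log4n}\big)\diam D\Big\}.
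\]
The coefficient of $\diam D$ is at most $10L\sqrt{\log4n}$. Take the supremum over $D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:rates}]
a) In $\R^d$ we have $w(D)\le\sqrt d\,\diam D$, so $\Delta_\M(\lambda)=0$ for $\lambda\ge\sqrt d$. A ball of radius $R$ has width at least $cR\sqrt d$. Letting $R\to\infty$ shows that $\Delta_\M(\lambda)=\infty$ for $\lambda<c\sqrt d/2$.

b) The space is isometric to the set of nondecreasing functions from $[0,1]$ to $[0,1]$ in $L^2$. Its $t$-entropy is at most $K/t$ \citep[Theorem~2.7.5]{vw}. Dudley's entropy bound gives $w(D)\le K\sqrt{\diam D}$, and hence $\Delta_\M(\lambda)\le K/\lambda$.

Conversely, split $[0,1]$ into $J$ equal intervals. Let $D$ consist of the functions with value $(j-1+\sigma_j)/J$ on the $j$th interval, for $\sigma\in\{0,1\}^J$. These are the vertices of a cube with side $J^{-3/2}$, so $\diam D=1/J$ and $w(D)=(2\pi J)^{-1/2}$. The choice $J=\lceil8\pi\lambda^2\rceil$ gives $\Delta_\M(\lambda)\ge c/\lambda$ for $\lambda\ge1$.
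\end{proof}

\section{Proofs of Theorems~\ref{t:baire} and~\ref{t:cond}}

\begin{proof}[Proof of Theorem~\ref{t:baire}]
In the first case write $\M$ as an increasing union of members of $\mathcal F$, and output the first one that contains the sample. This fails only if $Y_{n+1}$ enters the sequence strictly later than all other observations, which has probability at most $1/(n+1)$.

In the second case let $O$ be the union of all open sets that can be covered by countably many members of $\mathcal F$. By separability $O$ can be so covered, and the closed set $\M_0=\M\setminus O$ is nonempty. If $W$ is open and $W\cap\M_0\subset F$ for some $F\in\mathcal F$, then $W\subset F\cup O$, which forces $W\subset O$. Thus every member of $\mathcal F$ is nowhere dense in $\M_0$. In particular $\M_0$ has no isolated points.

The set $R_n=\{(y_1,\dots,y_{n+1})\in\M_0^{n+1}:y_{n+1}\in C_n(y_1,\dots,y_n)\}$ is Borel, and its sections in the last coordinate are nowhere dense. By the Kuratowski--Ulam theorem it is meager \citep[Theorem~8.41]{kechris}. Mycielski's theorem states that, given countably many meager relations on a nonempty Polish space without isolated points, there is a Cantor set in which no tuple of distinct points satisfies any of them \citep[Theorem~19.1]{kechris}. Every atomless law on such a set gives coverage zero for all $n$.

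Given $\zeta>0$, choose inside this Cantor set a binary tree of nonempty relatively clopen sets, nested along branches and disjoint at each level, with diameters at most $\zeta2^{-j}$ at level $j\ge0$. Let $P$ give mass $2^{-j}$ to each set at level $j$. It is atomless, and $Q^P_a(u)\le2\zeta u$ on its support. Hence $V(\supp P)\le4\zeta$ for $\Phi=\Phi_G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cond}]
Coverage is trivial when $n_x<16/\alpha$. Condition on any other value of $n_x$. The responses in the cell are then i.i.d.\ with a law $\bar P$ that is a mixture of the laws $P_{x'}$ over the cell. By (A3), all Borel sets $E$ satisfy $P_x(E^\epsilon)\ge\bar P(E)-\epsilon$ and $\bar P(E^\epsilon)\ge P_x(E)-\epsilon$. The first inequality and Theorem~\ref{t:fin}a) give the coverage bound.

The second inequality gives $\bar P(A^\epsilon)\ge1-\alpha/2$, so Theorem~\ref{t:fin}c) applies with the competitor $A^\epsilon$. The bound $Q^\nu_\omega\le d(\omega,a)+Q^\nu_a$ yields $V^{[m]}(E^\epsilon)\le V^{[m]}(E)+\epsilon\,\Phi^{[m]}(\one)$ for every $E$. Apply this to $A$ and to the output of the algorithm.
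\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:cond}]
Within a cell the Prokhorov distances are bounded by a constant times a negative power of $n$, so (A3) holds for large $n$. Each cell has probability at least a constant times $n^{-1/2}$. Hence $n^{1/3}\le m\le n$ with probability tending to one. Eventually $\epsilon\le\alpha/6$, so Theorem~\ref{t:cond} applies to $A$, with $\Phi_G^{[m]}(\one)=1+\sqrt{\log m}$. Combine it with \eqref{e:ft}, inequality \eqref{e:untrunc} for $L=1$, and the bound $\Delta_\M(\lambda)\le K/\lambda$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ben-David et~al.(2019)]{bd}
Ben-David, S., P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff (2019). Learnability can be undecidable. {\em Nat. Mach. Intell.\/}~{\em 1}, 44--48.

\bibitem[Borst et~al.(2021)]{bdos}
Borst, S., D.~Dadush, N.~Olver, and M.~Sinha (2021). Majorizing measures for the optimizer. In {\em Innovations in Theoretical Computer Science 2021}.

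\bibitem[Charikar et~al.(2001)]{ckmn}
Charikar, M., S.~Khuller, D.~M. Mount, and G.~Narasimhan (2001). Algorithms for facility location problems with outliers. In {\em Proc. ACM--SIAM Symp. Discrete Algorithms}, pp.\ 642--651.

\bibitem[Chazal et~al.(2011)]{ccm}
Chazal, F., D.~Cohen-Steiner, and Q.~M\'erigot (2011). Geometric inference for probability measures. {\em Found. Comput. Math.\/}~{\em 11}, 733--751.

\bibitem[Delaigle and Hall(2010)]{dh}
Delaigle, A. and P.~Hall (2010). Defining probability density for a distribution of random functions. {\em Ann. Stat.\/}~{\em 38}, 1171--1193.

\bibitem[Dubey et~al.(2024)]{dcm}
Dubey, P., Y.~Chen, and H.-G. M\"uller (2024). Metric statistics: Exploration and inference for random objects with distance profiles. {\em Ann. Stat.\/}~{\em 52}, 757--792.

\bibitem[Fernique(1975)]{fernique}
Fernique, X. (1975). R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes. In {\em Lecture Notes in Math.\/}~480, pp.\ 1--96. Springer.

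\bibitem[Gao et~al.(2025a)]{gao1}
Gao, C., L.~Shan, V.~Srinivas, and A.~Vijayaraghavan (2025a). Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658.

\bibitem[Gao et~al.(2025b)]{gao2}
Gao, C., L.~Shan, V.~Srinivas, and A.~Vijayaraghavan (2025b). Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.

\bibitem[Hart(2019)]{hart}
Hart, K.~P. (2019). Machine learning and the continuum hypothesis. {\em Nieuw Arch. Wiskd.\/}~{\em 20}, 214--217.

\bibitem[Izbicki et~al.(2022)]{izbicki}
Izbicki, R., G.~Shimizu, and R.~B. Stern (2022). CD-split and HPD-split: Efficient conformal regions in high dimensions. {\em J. Mach. Learn. Res.\/}~{\em 23\/}(87), 1--32.

\bibitem[Kechris(1995)]{kechris}
Kechris, A.~S. (1995). {\em Classical Descriptive Set Theory}. Springer.

\bibitem[Lei et~al.(2013)]{lrw}
Lei, J., J.~Robins, and L.~Wasserman (2013). Distribution-free prediction sets. {\em J. Amer. Statist. Assoc.\/}~{\em 108}, 278--287.

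\bibitem[Lei and Wasserman(2014)]{lw}
Lei, J. and L.~Wasserman (2014). Distribution-free prediction bands for non-parametric regression. {\em J. R. Stat. Soc. Ser. B\/}~{\em 76}, 71--96.

\bibitem[Lugosi and Matabuena(2024)]{lm}
Lugosi, G. and M.~Matabuena (2024). Uncertainty quantification in metric spaces. arXiv:2405.05110.

\bibitem[Mycielski(1964)]{myc}
Mycielski, J. (1964). Independent sets in topological algebras. {\em Fund. Math.\/}~{\em 55}, 139--147.

\bibitem[Nazarov et~al.(1998)]{ntv}
Nazarov, F., S.~Treil, and A.~Volberg (1998). Weak type estimates and Cotlar inequalities for Calder\'on--Zygmund operators on nonhomogeneous spaces. {\em Int. Math. Res. Not.\/}~{\em 1998\/}(9), 463--487.

\bibitem[Ohn(2026)]{ohn}
Ohn, I. (2026). Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909.

\bibitem[Qiu et~al.(2026)]{qyy}
Qiu, R., F.~Yao, and Z.~Yu (2026). Metric conformal prediction via the conditional expected local radius. arXiv:2610.31336.

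\bibitem[Sawano(2005)]{sawano}
Sawano, Y. (2005). Sharp estimates of the modified Hardy--Littlewood maximal operator on the nonhomogeneous space via covering lemmas. {\em Hokkaido Math. J.\/}~{\em 34}, 435--458.

\bibitem[Talagrand(1987)]{tal87}
Talagrand, M. (1987). Regularity of Gaussian processes. {\em Acta Math.\/}~{\em 159}, 99--149.

\bibitem[Talagrand(2021)]{tal21}
Talagrand, M. (2021). {\em Upper and Lower Bounds for Stochastic Processes\/} (2nd ed.). Springer.

\bibitem[van~der Vaart and Wellner(1996)]{vw}
van~der Vaart, A.~W. and J.~A. Wellner (1996). {\em Weak Convergence and Empirical Processes}. Springer.

\bibitem[Vovk et~al.(2005)]{vovk}
Vovk, V., A.~Gammerman, and G.~Shafer (2005). {\em Algorithmic Learning in a Random World}. Springer.

\bibitem[Zhou and M\"uller(2024)]{zm}
Zhou, H. and H.-G. M\"uller (2024). Conformal inference for random objects. arXiv:2405.00294.

\end{thebibliography}
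\end{document}
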